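\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Optimal Source Coding for a Wiener Process\\ and the Cost of a Discrete Clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the tracking of a Wiener process through a noiseless bufferless channel that takes one time unit per bit, under a fixed sampling rate constraint. With exact timing, one-bit codewords and a decreasing threshold approach the smallest mean squared error (MSE) of all causal codes. Without a rate constraint, this lowers the MSE of $3/2$ reported by Liyanaarachchi, Cosandal and Ulukus to about $1.398$. Our main result concerns transmissions that must start on the ticks of a clock of period $\delta$, with $1/\delta$ an integer. As $\delta\to0$, the optimal MSE exceeds its exact-timing value by $(C+o(1))\delta^{2/3}$, and we determine $C>0$. It is an explicit integral for monitors that hold their estimate between deliveries, and the value of a variational problem for arbitrary monitors. The two constants agree if and only if the allowed sampling rate is at most an explicit critical value, about $0.19$.
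\end{abstract}

\section{Introduction}
The Wiener process is the basic model of a quantity that drifts unpredictably, and tracking it from a distance is a basic problem in networked estimation. Sun, Polyanskiy and Uysal \cite{SPU} found the best sampling rule when real-valued samples cross a channel with delay and the monitor keeps the last one. Performance is measured by
\begin{align}
\e[\Delta_{mse}]=\limsup_{H\to\infty}\frac1H\,\e\int_0^H(W_t-\hat W_t)^2\,dt,
\end{align}
where $W$ is the process and $\hat W$ is the estimate.

A digital channel cannot carry real numbers, and longer codewords take longer to arrive. Liyanaarachchi, Cosandal and Ulukus \cite{LCU} model this by charging one time unit per bit. They sample when the error meets one of four thresholds, two of which move with slope $\mu$, so that the codeword and its arrival time reveal the sample exactly. They compute the MSE of this family for large $\mu$ and optimize the code lengths. Without a rate constraint they obtain $3/2$, with zero-wait sampling.

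Two questions remain. The first is whether codes outside this family do better. The second is how much is lost when time has finite resolution. Steep thresholds place a real number in a very short waiting time, so the precision removed from the codeword is now demanded of the clock.

We answer the first question exactly and the second for small clock periods. (i) With exact timing, we show that one-bit codewords approach the MSE of real-valued sampling with unit delay, which no causal code can beat. (ii) With clock period $\delta\to0$, we find the optimal MSE up to $o(\delta^{2/3})$. The converse covers variable-length codes with arbitrary memory and arbitrary estimators. (iii) We find exactly the sampling rates at which a monitor that reacts to silence improves the coefficient of $\delta^{2/3}$.

\section{Related Work}
Guo and Kostina \cite{GK} show that threshold sampling with a sign bit is optimal under an average bit rate constraint, also with a fixed delay. Their channel is never busy, so the error cannot escape the thresholds during a transmission. That escape is the source of our $\delta^{2/3}$ term. The work in \cite{YCP} queues threshold crossings and uses timing side information, and \cite{CLU} designs one-bit quantizers for periodic sampling.

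The information carried by timing is studied in \cite{AV}, and for control in \cite{KTCF}. The reference \cite{BGMMP} places some bits of periodic samples in a discrete waiting time, and evaluates the mutual information for a given quantizer and a given assignment of delays.

Several of our tools are classical. The $1/3$ power of the source density comes from high-resolution quantization \cite{PD}. Serving cells in order of waiting cost per unit of work is Smith's scheduling rule \cite{Smith}. Rearrangement was used to handle estimators that exploit silence in \cite{HMY,LM}. Lemma~\ref{lem:rearr}, and with it the exact-timing converse, adapts that method. Asymmetric triggers are known to help in other models \cite{MH,GAB}.

The closest works are \cite{LCU} and \cite{SPU}. From \cite{LCU} we take the channel model and the idea of reading a sample from the hitting time of a moving threshold. From \cite{SPU} we take the benchmark $\Delta^*$ below and the optimal stopping solution behind it.

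\section{Sweeping Thresholds}\label{sec:model}
Let $W$ be a standard Wiener process. The encoder and the monitor may share a random seed independent of $W$. A \emph{code} consists of stopping times $S_n$, nonempty binary words $U_n$ determined at time $S_n$, and an estimator. A word of length $L_n$ arrives at $D_n=S_n+L_n$, and we require $S_{n+1}\ge D_n$. No prefix condition is imposed. By convention $S_0=0$, $D_0=1$ and $\hat W_t=0$ for $t<1$. The estimate $\hat W_t$ is a measurable function of $t$, the seed, and the pairs $(D_n,U_n)$ with $D_n\le t$. The monitor is \emph{holding} if $\hat W$ is constant on each $[D_n,D_{n+1})$, as in \cite{LCU}. The sampling rate is
\begin{align}
\mathrm{SR}=\limsup_{H\to\infty}\frac1H\,\e\,\#\{n:S_n\le H\}.
\end{align}

A code has \emph{clock period} $\delta$, where $1/\delta\in\mathbb N$, if every finite $S_n$ is a multiple of $\delta$. We write $\delta=0$ for exact timing. Fix $f_{max}\in(0,\infty]$. Let $\Delta_\chi(\delta)$ be the infimum of $\e[\Delta_{mse}]$ over codes with clock period $\delta$ and $\mathrm{SR}\le f_{max}$. Here $\chi=0$ means that the monitor must be holding, and $\chi=1$ means that it is arbitrary.

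With exact timing we use a threshold that comes down from infinity. For $a,\mu>0$, let
\begin{align}\label{eq:exact}
S_{n+1}=\inf\Big\{t>D_n:\ |W_t-W_{S_n}|\ge\max\Big(a,\frac1{\mu(t-D_n)}\Big)\Big\}.
\end{align}
The error always starts inside this threshold, so it meets it with equality. The arrival time reveals $|W_{S_{n+1}}-W_{S_n}|$, and one bit gives the sign. Thus two events suffice in place of the four in \cite{LCU}.

With a clock, the encoder offers two small cells at each tick and sends one bit if the error lies in either. The cells sweep through the region $\{|x|>a\}$. Cells of width $\delta^{1/3}$ cover a bounded range in time of order $\delta^{2/3}$, which is also the order of their squared width. The design problem is to choose the order and the speed of the sweep.

To describe this choice, let $\phi_t$ be the $\mathcal N(0,t)$ density, $\phi=\phi_1$, and $Z\sim\mathcal N(0,1)$. A \emph{schedule} is a random variable $\sigma\in[0,\infty]$, defined jointly with $Z$, such that $\sigma=\infty$ a.s.\ on $\{|Z|\le a\}$ and
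\begin{align}
\e\big[\phi(Z)^{-2/3};\ \sigma\in dt\big]=r(t)\,dt\quad\text{on }[0,\infty)
\end{align}
for some function $r$. Informally, an error equal to $Z$ when the channel becomes free is reported $\sigma\delta^{2/3}$ later, and $r$ is the speed of the sweep. Appendix~\ref{app:upper} turns schedules into codes.

\section{Main Results}
For $\vartheta\ge0$, define
\begin{align}
m(\vartheta)=\e\max(3\vartheta,Z^2),\qquad
\lambda(\vartheta)=\vartheta-\tfrac12+\tfrac16\,\e(3\vartheta-Z^2)_+^2 .
\end{align}
Then $\lambda'=m$, both functions are strictly increasing and unbounded, and $\lambda(0)<0<\lambda(1/2)$. Let $\theta$ be the smallest number with $\lambda(\theta)\ge0$ and $m(\theta)\ge1/f_{max}$. From now on $a=\sqrt{3\theta}$, $m=m(\theta)$ and $\lambda=\lambda(\theta)$, so that $\lambda=0$ or $m=1/f_{max}$. Put
\begin{align}
\Delta^*=1+\theta-\frac\lambda m=1+\frac{\e\max(a^4,Z^4)}{6\,\e\max(a^2,Z^2)} .
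\end{align}
This is the optimal MSE of \cite{SPU} for real-valued samples and unit delay.

\begin{theorem}\label{thm:exact}
For every $f_{max}\in(0,\infty]$, we have $\Delta_0(0)=\Delta_1(0)=\Delta^*$. The one-bit code \eqref{eq:exact}, with a monitor that holds the last sample, has no quantization error and satisfies $\mathrm{SR}\le f_{max}$. Its MSE tends to $\Delta^*$ as $\mu\to\infty$. If $f_{max}=\infty$, then $\Delta^*=1+\theta<3/2$.
\end{theorem}

Theorem~\ref{thm:exact} is proved in Appendix~\ref{app:exact}. To state the main result, let
\begin{align}
c(x)=(x^2-\theta)\one\{|x|>a\},\qquad \kappa=\e[Z^2;|Z|>a]+\theta\,\p(|Z|\le a).
\end{align}
For a schedule $\sigma$, define
\begin{align}
G_\chi(t)&=\e[c(Z);\sigma>t]-\chi\,\frac{\e[Z;\sigma>t]^2}{\p(\sigma>t)},\label{eq:G}\\
J_\chi(\sigma)&=\int_0^\infty\Big(G_\chi(t)+\frac{\kappa}{48}\,r(t)^3\Big)dt,\qquad
\Gamma_\chi=\inf_\sigma J_\chi(\sigma).
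\end{align}

\begin{theorem}\label{thm:main}
Fix $f_{max}\in(0,\infty]$ and $\chi\in\{0,1\}$. Then $0<\Gamma_\chi<\infty$, and as $\delta\to0$ with $1/\delta\in\mathbb N$,
\begin{align}\label{eq:main}
\Delta_\chi(\delta)=\Delta^*+\frac{\Gamma_\chi}{m}\,\delta^{2/3}+o(\delta^{2/3}).
\end{align}
The right side is achieved by codes whose words all have one bit.
\end{theorem}

The lower and upper bounds are proved in Appendices~\ref{app:lower} and~\ref{app:upper}.

\begin{remark}
The first term of \eqref{eq:G} is the cost of leaving large errors unreported. The second is what the monitor recovers by moving its estimate to the conditional mean given silence. The term $\kappa r^3/48$ is the cost of quantization, where $\kappa$ accounts for the effect of a small error on the whole next sampling interval.
\end{remark}

\begin{remark}
Our codes use the seed only when $m=1/f_{max}$, and only for one initial choice between two nearby values of the threshold.
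\end{remark}

\section{Optimal Schedules}
We now solve the scheduling problem for holding monitors and decide when other monitors do better. On $\{|x|>a\}$, define
\begin{align}
\nu(dx)=\phi(x)^{1/3}dx,\qquad w(x)=(x^2-\theta)\phi(x)^{2/3},\qquad s(x)=\nu\{y:w(y)>w(x)\}.
\end{align}
Let $\bar s<\infty$ be the total mass of $\nu$, and let
\begin{align}
M(s)=\e\big[Z^2-\theta;\ |Z|>a,\ s(Z)>s\big],\qquad 0\le s\le\bar s .
\end{align}
Finally, let $a_c$ be the unique positive root of
\begin{align}\label{eq:crit}
\tfrac29a_c^2-1=2a_c\phi(a_c),
\end{align}
and put $f_c=1/\e\max(a_c^2,Z^2)$.

\begin{theorem}\label{thm:sched}
For every $f_{max}\in(0,\infty]$,
\begin{align}\label{eq:Gamma0}
\Gamma_0=\frac34\Big(\frac\kappa3\Big)^{1/3}\int_0^{\bar s}M(s)^{2/3}\,ds .
\end{align}
It is attained by $\sigma=t^*(s(Z))$ on $\{|Z|>a\}$, where $t^*(s)=\int_0^s\big(\kappa/(24M(y))\big)^{1/3}dy$. Moreover, $\Gamma_1=\Gamma_0$ if $f_{max}\le f_c$, and $\Gamma_1<\Gamma_0$ if $f_{max}>f_c$.
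\end{theorem}

The proof is in Appendix~\ref{app:sched}.

\begin{remark}
The schedule of Theorem~\ref{thm:sched} visits errors in decreasing order of $w$, starting from $\pm x_0$, where $x_0=\max(a,\sqrt{\theta+3})$. If $a^2\ge9/2$, two thresholds move outward from $\pm a$, in the same direction as in \cite{LCU}. If $a^2<9/2$, four thresholds leave $\pm x_0$, two inward and two outward.
\end{remark}

\begin{remark}
If $f_{max}>f_c$, Theorems~\ref{thm:main} and~\ref{thm:sched} show that holding monitors are strictly suboptimal for all small $\delta>0$, although they lose nothing at $\delta=0$. The gain comes from sweeping one sign first, which makes silence informative.
\end{remark}

\section{Numerical Results}
The following values are approximate evaluations of the formulas above, and no proof depends on them. For $f_{max}=\infty$ we get $a\approx1.093$, $m\approx1.621$, $\kappa\approx1.043$, $x_0\approx1.84$ and $\Gamma_0\approx0.33$. Hence $\Delta^*\approx1.398$, and the coefficient of $\delta^{2/3}$ for holding monitors is about $0.20$. One unit of MSE is forced by the delay of a single bit. The remainder is about $0.398$, compared with $0.5$ in \cite{LCU}. The critical values are $a_c\approx2.264$ and $f_c\approx0.19$.

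\section{Conclusion}
On the channel of \cite{LCU}, one-bit codewords are asymptotically as good as real-valued samples when timing is exact. A clock of small period $\delta$ costs a multiple of $\delta^{2/3}$, with the coefficient given by Theorem~\ref{thm:main}. For arbitrary monitors and $f_{max}>f_c$, we have characterized this coefficient by a variational problem but have not solved that problem in closed form. Explicit bounds on the remainder in \eqref{eq:main} also remain open.

\appendices

\section{Proof of Theorem \ref{thm:exact}}\label{app:exact}
We begin with notation used in all the proofs. Put $R_n=D_n-1$ and $Y_t=W_t-\hat W_{t+1}$. The $R_n$ are stopping times with $R_0=0$ and $R_{n+1}\ge R_n+1$. We call $[R_n,R_{n+1})$ the $n$th cycle. On it, $t\mapsto\hat W_{t+1}$ follows a curve fixed by the seed and the first $n$ deliveries, which the encoder knows at time $R_n$. In particular, $W_{t+1}-W_t$ is independent of $Y_t$. With
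\[
I(H)=\e\int_0^HY_t^2\,dt,\qquad N(H)=\e\,\#\{n\ge0:R_n\le H\},
\]
we therefore have
\begin{align}\label{eq:shift}
\e[\Delta_{mse}]=1+\limsup_{H\to\infty}\frac{I(H)}H,\qquad \mathrm{SR}=\limsup_{H\to\infty}\frac{N(H)}H .
\end{align}

For integrable $u\ge0$, let $u^*$ be its symmetric decreasing rearrangement. The rearrangement of a point mass is the same mass at $0$. Rearrangement preserves order, and $\int_{-b}^bu^*=\sup_{|E|=2b}\int_Eu$. Riesz's inequality \cite[Ch.~3]{LL} gives $\int_Eu*\phi_t\le\int_{-b}^bu^**\phi_t$ whenever $|E|=2b$. Let $k$ be even and nondecreasing in $|x|$. Integrating over its level sets gives
\begin{align}\label{eq:R}
\int k(x-y)u(x)\,dx\ge\int k\,u^*\quad(y\in\mathbb R),\qquad
\int k\,(u*\phi_t)^*\ge\int k\,(u^**\phi_t).
\end{align}

Define
\[
v(x)=-\tfrac16(a^2-x^2)_+^2,\qquad h(x)=x^2+\e v(x+Z)-\e v(Z),\qquad V(u)=\int v\,u^* .
\]
The function $v$ is $C^1$ with a bounded a.e.\ second derivative, so It\^o's formula applies to it. We have
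\begin{align}\label{eq:v}
\tfrac12v''(x)=-(x^2-\theta)\one\{|x|\le a\},\qquad \lambda=\theta-\tfrac12-\e v(Z).
\end{align}
By \eqref{eq:R} and \eqref{eq:v}, $x^2\le h(x)\le Cx^2$, and $h(x)=(\kappa+o(1))x^2$ as $x\to0$. Here and below, $C$ denotes finite constants that do not depend on $\delta$ or $H$. Since $v\le0$, the inequality $u\le p$ implies $V(u)\ge V(p)$.

\begin{lemma}\label{lem:rearr}
Let $B$ be a Brownian motion with any initial law, $T$ a stopping time, and $u_t$ the density of $B_t$ on $\{T>t\}$. For $0<t_1\le H<\infty$ and every deterministic measurable curve $g$,
\[
\int_{t_1}^H\!\int\big((x-g_t)^2-\theta\big)u_t(x)\,dx\,dt\ge V(u_{t_1}).
\]
\end{lemma}

\begin{proof}
Replace the square by the smaller function $k(x)=\min(x^2,a^2)$. By bounded convergence, we may then round $T$ up to a uniform grid of $[t_1,H]$ with step $\eta$. At a grid point $t$ we have $u_{t+s}=u_t*\phi_s$ for $0<s<\eta$, and $u_{t+\eta}\le u_t*\phi_\eta$. By \eqref{eq:R}, the cost of this step plus $V(u_{t+\eta})$ is at least
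\[
\int_0^\eta\!\int(k-\theta)(u_t^**\phi_s)\,dx\,ds+\int v\,(u_t^**\phi_\eta).
\]
This is at least $V(u_t)$ by It\^o's formula, because $\frac12v''+k-\theta\ge0$. Sum over the steps and use $V(u_H)\le0$.
\end{proof}

\emph{Converse.} Condition on the past at $R_n\le H-1$, and let $B_t=W_{R_n+t}$. The expected integral of $Y^2-\theta$ over the first time unit of the cycle is at least $\frac12-\theta$. By Lemma~\ref{lem:rearr}, the rest of the cycle, cut at $H$, contributes at least $V(\phi)=\e v(Z)$. The total is at least $-\lambda$. The same argument works with any $\vartheta\ge\theta$ in place of $\theta$. Summing over cycles gives
\begin{align}\label{eq:first}
I(H)\ge\vartheta H-\lambda(\vartheta)N(H)-\vartheta,\qquad\vartheta\ge\theta .
\end{align}
Take $\vartheta=\theta$. Since $\lambda=0$ or $\mathrm{SR}\le1/m$, \eqref{eq:shift} gives $\e[\Delta_{mse}]\ge\Delta^*$.

\emph{Achievability.} Under \eqref{eq:exact} the cycles are i.i.d. In each of them, $Y$ is a Brownian motion $B$ started at $0$ and run for a time $T_\mu$. Let $T^{(j)}=\inf\{t\ge j:|B_t|\ge a\}$. Then $T_\mu\ge T^{(1)}$, and $T_\mu\le T^{(2)}$ for $\mu\ge1/a$. Also, $T_\mu\to T^{(1)}$ whenever $|B_1|\ne a$. By Wald's identity and \eqref{eq:v},
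\[
\e T^{(1)}=1+\e(a^2-Z^2)_+=m,\qquad \e\int_0^{T^{(1)}}(B_t^2-\theta)\,dt=-\lambda .
\]
Thus $\mathrm{SR}=1/\e T_\mu\le1/m\le f_{max}$. By the renewal reward theorem, the MSE is $1+\e\int_0^{T_\mu}B_t^2dt/\e T_\mu$. Since $\e\int_0^{T^{(2)}}(1+B_t^2)dt<\infty$, it tends to $\Delta^*$ by dominated convergence. If $f_{max}=\infty$, then $\lambda(\theta)=0<\lambda(1/2)$, so $\theta<1/2$. \hfill$\square$

\section{Proof of the Lower Bound in Theorem \ref{thm:main}}\label{app:lower}
From here on, $\rho=\delta^{2/3}$. Note that $\delta/\rho=\sqrt\rho$.

\begin{lemma}\label{lem:pos}
If $\sigma=\infty$ a.s.\ on $\{|Z|\le a\}$, then $G_0(t)\ge G_1(t)\ge2\theta\,\p(|Z|>a,\sigma>t)$. Consequently, a schedule with $J_\chi(\sigma)<\infty$ is a.s.\ finite on $\{|Z|>a\}$, and $0<\Gamma_1\le\Gamma_0<\infty$.
\end{lemma}

\begin{proof}
Let $u$ be the density of $Z$ on $\{\sigma>t\}$. Then
\[
G_1(t)=\min_y\int\big((x-y)^2-\theta\big)u-\int_{-a}^a(x^2-\theta)\phi .
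\]
We have $u\le\phi$, with equality on $[-a,a]$, so $u^*=\phi$ on $[-a,a]$. The first claim follows from \eqref{eq:R} and $a^2-\theta=2\theta$. It implies the second.

By H\"older's inequality, $\p(\sigma\le t)\le\int_0^tr\le t^{2/3}\|r\|_3$. If $J_1(\sigma)\le1$, then $\|r\|_3^3\le48/\kappa$, so $G_1$ is bounded away from zero on a fixed interval. Hence $\Gamma_1>0$. The schedule of Theorem~\ref{thm:sched} has the finite cost \eqref{eq:Gamma0}, by the direct calculation in Appendix~\ref{app:sched}.
\end{proof}

Fix $0<\gamma<\Gamma_\chi$, and choose $\eps>0$ with $(1-2\eps)\Gamma_\chi>\gamma$. A quantization error made in one cycle is paid for in the next. We move this cost back by one cycle with the functional
\begin{align}
Q(f)=\eps\min_y\int\min\{(x-y)^2,1\}f(x)\,dx+(1-2\eps)\int\min\{h,1\}\,f^* .
\end{align}
It is positively homogeneous, and $0\le Q\le1$ on probability laws.

An \emph{admissible cycle} consists of the following:
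\begin{itemize}
\item a Brownian motion $B$ whose initial law $\pi$ is a point mass or has a density;
\item a stopping time $S\in\{1,1+\delta,\dots\}\cup\{\infty\}$, and a word $U$ of length $L\ge1$ determined at time $S$;
\item a deterministic curve $g$, constant if $\chi=0$, and a finite horizon $H\ge2$.
\end{itemize}
Put $T=S+L-1$, with $T=\infty$ if $S=\infty$, and let
\[
\mathcal C=\e\int_0^{T\wedge H}\big((B_t-g_t)^2-\theta\big)dt .
\]
For each value $i$ of $(S,U)$ with $S<\infty$, let $f_i$ be the density of $B_T$ on the event $\{(S,U)=i\}$.

\begin{lemma}\label{lem:cycle}
For all sufficiently small $\delta$, every admissible cycle satisfies
\[
\mathcal C+\lambda+\sum_iQ(f_i)-Q(\pi)\ge\gamma\rho .
\]
\end{lemma}

\begin{proof}
Suppose the inequality fails for a sequence of cycles with $\delta\to0$. We will extract a schedule that costs less than $\Gamma_\chi$.

\emph{Step 1: splitting the cost.} Since $\mathcal C<\infty$, the law $\pi$ has a finite variance. Translate so that $g=0$ if $\chi=0$, and $\e B_0=0$ if $\chi=1$. Let $p_t=\pi*\phi_t$, and let $u_t\le p_t$ be the density of $B_t$ on $\{T>t\}$. Fix $K>0$ and put $t_1=1+K\rho$, which is at most $2$ for small $\delta$. Let
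\[
A(u)=\int(x^2-\theta)u-\chi\,\frac{(\int xu)^2}{\int u},\qquad A(0)=0 .
\]
When $\chi=1$, we minimize over $g_t$ for each $t\le t_1$. After $t_1$ we use Lemma~\ref{lem:rearr}. This gives
\[
\mathcal C\ge\e B_0^2+\tfrac12-\theta+\int_1^{t_1}A(u_t)\,dt+V(u_{t_1}).
\]
By \eqref{eq:R} and \eqref{eq:v},
\[
V(p_{t_1})\ge\int v\,(\pi^**\phi_{t_1})
=\e v(Z)+\int(h-x^2)\pi^*-\int_1^{t_1}\!\!\int_{-a}^a(x^2-\theta)(\pi^**\phi_t)\,dx\,dt .
\]
Since $\int x^2\pi^*\le\e B_0^2$ and $h\ge x^2$, we also have $Q(\pi)\le(1-\eps)\e B_0^2+\int(h-x^2)\pi^*$. These three bounds and the assumed failure give
\begin{align}\label{eq:budget}
\gamma\rho>\eps\,\e B_0^2+\int|v|\,(p_{t_1}^*-u_{t_1}^*)+\sum_iQ(f_i)+\int_1^{t_1}\tilde G(t)\,dt,
\end{align}
where
\[
\tilde G(t)=A(u_t)-\int_{-a}^a(x^2-\theta)(\pi^**\phi_t)\ge-3\theta .
\]
The first three terms on the right of \eqref{eq:budget} are nonnegative, so each is $O(\rho)$. In particular, $\e B_0^2\to0$. Hence $p_t$ and $\pi^**\phi_t$ tend to $\phi$ in $L^\infty$ and in $L^1$, uniformly over $t\in[1,t_1]$.

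\emph{Step 2: the limiting schedule.} Let $\sigma_\delta=(T-1)/\rho$. Pass to a subsequence, independent of $K$, along which $(B_1,\sigma_\delta)$ converges in law to some $(Z,\sigma)$ on $\mathbb R\times[0,\infty]$.

Fix $0<b<a$. Since $|v|$ is bounded away from zero on $[-b,b]$, Step~1 gives $\int_{-b}^bu_{t_1}^*\to\int_{-b}^b\phi$. So there are sets $E$ of measure $2b$ with $\int_Eu_{t_1}\to\int_{-b}^b\phi$. As $u_{t_1}\le p_{t_1}$, also $\int_E\phi\to\int_{-b}^b\phi$. The density $\phi$ is strictly decreasing in $|x|$, so $|E\triangle[-b,b]|\to0$. It follows that
\[
\p(|B_{t_1}|<b,\ \sigma_\delta\le K)=\int_{-b}^b(p_{t_1}-u_{t_1})\to0 .
\]
Thus $\p(|Z|<b,\sigma<K)=0$ for all $b<a$ and all $K$. In other words, $\sigma=\infty$ a.s.\ on $\{|Z|\le a\}$.

For fixed $t$, the variable $B_{1+\rho t}$ is within $o(1)$ in $L^2$ of the standard normal $B_1-B_0$. If $t$ is not an atom of $\sigma$, we get $\int x^ju_{1+\rho t}\to\e[Z^j;\sigma>t]$ for $j=0,1,2$. Hence $\tilde G(1+\rho t)\to G_\chi(t)$, and Fatou's lemma gives
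\begin{align}\label{eq:wait}
\liminf\frac1\rho\int_1^{t_1}\tilde G(t)\,dt\ge\int_0^KG_\chi(t)\,dt .
\end{align}

\emph{Step 3: long words are rare.} If the word in $i$ has length $L\ge2$, then $f_i$ is the convolution of a measure with $\phi_{L-1}$. Therefore $Q(f_i)\ge\eps\,\e\min(Z^2,1)\int f_i$. By Step~1, $\p(S<\infty,L\ge2)=O(\rho)$.

\emph{Step 4: there are only two short words per tick.} Take continuous compactly supported functions $\psi\ge0$ on $[0,\infty)$ and $0\le\zeta\le1$ on $\mathbb R$. Put
\[
\beta(t,x)=\psi(t)\zeta(x)\phi(x)^{-2/3},\qquad \beta(\infty,x)=0,\qquad \kappa_\eps=(1-2\eps)\kappa .
\]
Consider a one-bit word sent at time $1+j\delta$, with $t=j\sqrt\rho$ in the support of $\psi$. Its density satisfies $f\le p_{1+j\delta}$. Let $y$ attain the minimum in $Q(f)$, and let $E=[y-\rho^{1/4},y+\rho^{1/4}]$. For small $\delta$, the first term of $Q(f)$ is at least
\[
\eps\sqrt\rho\int_{E^c}f\ge\rho\int_{E^c}\beta(t,x)f(x)\,dx .
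\]
Let $\bar\beta$ and $\bar p$ be the suprema of $\beta(t,\cdot)$ and $p_{1+j\delta}$ on $E$. Since $(f\one_E)^*\le\min(f^*,\bar p)$,
\begin{align*}
(1-2\eps)\int\min\{h,1\}f^*-\rho\bar\beta\int_Ef
&\ge-\bar p\int\big(\rho\bar\beta-(1-2\eps)\min\{h(x),1\}\big)_+dx\\
&=-\big(\tfrac43+o(1)\big)\kappa_\eps^{-1/2}\,\bar p\,(\rho\bar\beta)^{3/2}.
\end{align*}
The last step uses $h\ge x^2$ and $h\sim\kappa x^2$ at $0$. Now $\bar p\le\inf_E\phi+o(1)$ and $\phi\beta^{3/2}\le\psi^{3/2}$, so $\bar p\bar\beta^{3/2}\le\psi(t)^{3/2}+o(1)$. All these errors are uniform in $j$ and $y$. Hence
\[
\frac{Q(f)}\rho\ge\int\beta(t,x)f(x)\,dx-\sqrt\rho\,\Big(\tfrac43\kappa_\eps^{-1/2}\psi(t)^{3/2}+o(1)\Big).
\]
Sum over the two bits and the $O(\rho^{-1/2})$ ticks. The first terms add up to $\e[\beta(\sigma_\delta,B_T);S<\infty,L=1]$. This tends to $\e\beta(\sigma,Z)$ by Step~3 and the continuity of Brownian paths. The second terms form a Riemann sum. Thus
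\begin{align}\label{eq:quant}
\liminf\frac1\rho\sum_iQ(f_i)\ge\e\beta(\sigma,Z)-\tfrac83\kappa_\eps^{-1/2}\int_0^\infty\psi^{3/2}.
\end{align}

\emph{Step 5: duality.} Insert \eqref{eq:wait} and \eqref{eq:quant} into \eqref{eq:budget}, and let $K\to\infty$ and $\zeta\uparrow1$. Optimizing over positive multiples of a nonzero $\psi$ yields
\[
\gamma\ge\int_0^\infty G_\chi+\frac{\kappa_\eps}{48}\left(\frac{\e[\psi(\sigma)\phi(Z)^{-2/3};\sigma<\infty]}{\|\psi\|_{3/2}}\right)^3 .
\]
By the duality of $L^{3/2}$ and $L^3$, the measure $\e[\phi(Z)^{-2/3};\sigma\in dt]$ has a density $r$, and the supremum of the ratio over $\psi$ is $\|r\|_3$. So $\sigma$ is a schedule. As $G_\chi\ge0$, we obtain $\gamma\ge(1-2\eps)J_\chi(\sigma)\ge(1-2\eps)\Gamma_\chi$. This contradicts the choice of $\eps$.
\end{proof}

Now take any code with clock period $\delta$, and fix the seed. The first $n$ deliveries take countably many values. Each value determines $R_n$, and its occurrence is decided by time $R_n$. Given a value of positive probability with $R_n\le H-2$, the $n$th cycle is therefore admissible, with horizon $H-R_n$. Its initial law $\pi_n$ is the conditional law of $W_{R_n}$, which has a density for $n\ge1$.

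The next law $\pi_{n+1}$ equals $f_i/\int f_i$ with probability $\int f_i$. So $\sum_iQ(f_i)$ is the conditional mean of $Q(\pi_{n+1})$, taken to be $0$ if there is no further sample. When we sum Lemma~\ref{lem:cycle} over the cycles with $R_n\le H-2$, the $Q$ terms telescope to at most $1$. At most two further cycles start by time $H$, and together they cost at least $-2\theta$. Averaging over the seed gives
\begin{align}\label{eq:second}
I(H)\ge\theta H-(\lambda-\gamma\rho)N(H)-C .
\end{align}

If $\lambda>0$, then $\mathrm{SR}\le1/m$. For small $\delta$, \eqref{eq:second} gives $\e[\Delta_{mse}]\ge\Delta^*+\gamma\rho/m$.

If $\lambda=0$, let $\omega$ be a limit point of $N(H)/H$, and fix $\vartheta>\theta$. By \eqref{eq:second} and \eqref{eq:first},
\[
\e[\Delta_{mse}]-\Delta^*\ge\max\{\gamma\rho\,\omega,\ \vartheta-\theta-\lambda(\vartheta)\omega\}\ge\frac{\gamma\rho\,(\vartheta-\theta)}{\lambda(\vartheta)+\gamma\rho}.
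\]
Here $(\vartheta-\theta)/\lambda(\vartheta)\to1/m$ as $\vartheta\downarrow\theta$.

In both cases, $\liminf_{\delta\to0}(\Delta_\chi(\delta)-\Delta^*)/\rho\ge\gamma/m$. Let $\gamma\uparrow\Gamma_\chi$. \hfill$\square$

\section{Proof of the Upper Bound in Theorem \ref{thm:main}}\label{app:upper}
\emph{Step 1: finite sweeps.} A \emph{finite sweep} consists of finitely many disjoint bounded intervals $E_l$ with closures in $\{|x|>a\}$, disjoint time windows in $[0,K)$ of lengths $d_l>0$, and a bounded measurable curve $g$. The curve vanishes outside $[0,K)$, and everywhere if $\chi=0$. Let $\hat\sigma$ map $E_l$ affinely and increasingly onto the $l$th window, and let $\hat\sigma=\infty$ elsewhere. For a constant $C_0$, put
\begin{align}\label{eq:Jhat}
\hat J={}&\e\int_0^{\hat\sigma(Z)\wedge K}\big(c(Z)-2g_tZ+g_t^2\big)dt+\frac\kappa{48}\sum_l\frac{|E_l|^3\sup_{E_l}\phi}{d_l^2}\nonumber\\
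&+C_0\,\e\big[1+|Z|^3;\ |Z|>a,\ \hat\sigma(Z)=\infty\big].
\end{align}
We claim that, for every fixed $C_0$, the infimum of $\hat J$ over finite sweeps is at most $\Gamma_\chi$.

Take a schedule with $J_\chi(\sigma)<\infty$. Fix $K$, and let $g_t=\chi\,\e[Z\mid\sigma>t]$ on $[0,K)$. This curve is bounded, because $\p(\sigma>t)\ge\p(|Z|\le a)$. For a large integer $k$, split $[0,K)$ into $k$ equal intervals $F$. Split $\{a+1/k\le|x|\le k\}$ into intervals $P$ of length at most $1/k$ on which $\phi$ varies by a factor of at most $1+1/k$. Inside each $P$, choose disjoint intervals $E_{P,F}$ with
\[
\nu(E_{P,F})=\e\big[\phi(Z)^{-2/3};\ Z\in P,\ \sigma\in F\big].
\]
They fit, because these masses sum to at most $\nu(P)$. Discard those of mass zero. Divide each $F$ into windows with lengths proportional to the masses $\nu(E_{P,F})$.

Each interval $E$ satisfies $|E|^3\sup_E\phi\le(1+1/k)\nu(E)^3$. By Jensen's inequality, the sum in \eqref{eq:Jhat} is therefore at most
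\[
(1+1/k)\sum_F\frac{(\int_Fr)^3}{|F|^2}\le(1+1/k)\int r^3 .
\]
The probabilities $\p(Z\in E_{P,F})$ and $\p(Z\in P,\sigma\in F)$ agree within a factor $1+1/k$. Hence, as $k\to\infty$, the law of $(Z,\hat\sigma(Z))$ on $\{\hat\sigma<\infty\}$ converges weakly to that of $(Z,\sigma)$ on $\{\sigma<K\}$. The law of $Z$ is fixed, so the first term of \eqref{eq:Jhat} tends to $\int_0^KG_\chi$. The last term tends to $C_0\e[1+|Z|^3;|Z|>a,\sigma\ge K]$, which vanishes as $K\to\infty$ by Lemma~\ref{lem:pos}. This proves the claim.

\emph{Step 2: the code.} Fix a finite sweep. Let $\vartheta$ range over a small neighborhood of $\theta$, in which the closures of the $E_l$ stay inside $\{x^2>3\vartheta\}$. In Steps~2 and~3, the symbols $a,c,v,h$ are taken at $\vartheta$, while $\hat J$ keeps its value at $\theta$.

All words have one bit, so $R_n=S_n$. Both ends keep the sum $y_n$ of the first $n$ decoded increments. In cycle $n$, put $B_t=W_{S_n+t}-y_n$. Its initial value $e=e_n$ is the last quantization error, and $e_0=0$. The tick $1+j\delta$ has scaled time $j\sqrt\rho$. Let $t_1$ be the first tick after $1+K\rho$. The cycle ends at the time $T$ of the first transmission under the following rules.
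\begin{enumerate}
\item[(a)] The $l$th window contains the scaled times of $n_l\sim d_l/\sqrt\rho$ ticks. Cut $E_l$ into $2n_l$ equal cells, and assign consecutive pairs to these ticks from left to right. If $B$ lies in one of the two cells of the current tick, send the bit that names it. The decoded increment is its midpoint.
\item[(b)] If nothing was sent and $|B_{t_1}|\le a$, send the sign of $B$ at the first tick $t_1+j\delta$ with $j\ge2$ even and $|B|\ge a$. The decoded increment is $\pm a$.
\item[(c)] If nothing was sent and $|B_{t_1}|>a$, send the sign of $B$ at the first tick $t_1+j\delta$ with $j\ge1$ odd and $|B|\le a+j\sqrt\rho$. The decoded increment is $\pm(a+j\sqrt\rho)$.
\end{enumerate}
Rule (c) is a clocked version of the outward threshold of \cite{LCU}, with slope $1/\rho$. The arrival time tells the monitor which rule was used. The monitor outputs $\hat W_{S_n+t+1}=y_n+\tilde g_t$ for $0\le t<T$, where $\tilde g_t=g_{(t-1)/\rho}$. It is holding if $\chi=0$.

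Let $e'$ be $B_T$ minus the decoded increment, and let $\e_e$ denote expectation given $B_0=e$. By \eqref{eq:v} and It\^o's formula,
\begin{align}\label{eq:ident}
\e_e\int_0^T\big((B_t-\tilde g_t)^2-\vartheta\big)dt+\lambda(\vartheta)+\e_eh(e')-h(e)=\mathcal E(e),
\end{align}
where
\[
\mathcal E(e)=\e_e\Big[\int_1^T\big(c(B_t)-2\tilde g_tB_t+\tilde g_t^2\big)dt-v(B_T)+h(e')\Big].
\]
The integrability needed here is established in the next step.

\emph{Step 3: the cost of one cycle.} For rules (b) and (c), condition on $B_{t_1}=x$. Let $\tau=T-t_1$, and let $\xi$ be the increment of $B$ between the last two checks, counting $t_1$ as a check.

Under (b), the rule stops in any two time units with probability bounded away from zero. So $\e\tau^2\le C$. We have $|e'|\le|\xi|$. Bounding the last increment by the sum over all increments and using Wald's identity gives
\[
\e|e'|^8\le C(\e\tau/\delta)\,\delta^4\le C\delta^3 .
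\]
Hence $\e e'^2=O(\delta^{3/4})=o(\rho)$ and $\e e'^4\le C\rho^2$. It\^o's formula for $\frac16(x^2-a^2)_+^2$ gives $\e\int_{t_1}^Tc(B_t)dt=\frac16\e(B_T^2-a^2)^2=o(\rho)$. Also $v(B_T)=0$. So this rule contributes $o(\rho)$ to $\mathcal E$, and $\e\tau=\e B_T^2-x^2=a^2-x^2+o(1)$, uniformly in $x$.

Under (c), let $\Xi=1+|x|+\sup_{t\ge0}(|B_{t_1+t}-x|-t)$. The supremum has exponential tails. For $\rho\le1/2$ we have $\tau\le2\rho\,\Xi$, and $|B|\le2\Xi$ on $[t_1,T]$. Moreover, $|e'|\le2\sqrt\rho+|\xi|$. Wald's identity gives $\e\xi^4\le C\rho\delta(1+|x|)$, so $\e e'^4\le C\rho^2(1+|x|)$. The decoded increment lies outside $(-a,a)$, so $|v(B_T)|\le Ce'^2$. This rule therefore contributes at most $C_0\rho(1+|x|^3)$. The constant $C_0$ depends only on $\theta$, and we use it in \eqref{eq:Jhat}.

Under (a), we have $|e'|\le C\sqrt\rho$ and $v(B_T)=0$. Together, the three cases give, for all $e$,
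\begin{align}\label{eq:crude}
\mathcal E(e)\le C\rho(1+|e|^3),\qquad \e_ee'^4\le C\rho^2(1+|e|),\qquad \e_eT^2\le C(1+e^2).
\end{align}

Now let $(\delta,e,\vartheta)\to(0,0,\theta)$. The oscillation of $B$ on $[1,t_1]$ tends to zero in probability. So, with probability tending to one, $B$ stays outside all the $E_l$ or stays inside one of them. In the first case, rule (a) sends nothing.

In the second case, consider the first tick of the relevant window at which $B$ is left of the right endpoint of the current pair. Either $B$ lies in that pair, or it has passed from the right to the left of the pair's left endpoint since the previous tick. The density of $B$ is at most $1$, so such a passage has probability at most $\sqrt\delta$ per tick. Over all ticks, this is $O(\sqrt{\delta/\rho})=o(1)$.

Thus, with probability tending to one, rule (a) transmits exactly when $\hat\sigma(B_1)<\infty$, and does so at scaled time $\hat\sigma(B_1)+o(1)$. By uniform integrability, the part of $\mathcal E/\rho$ coming from the integral over $[1,T\wedge t_1]$ tends to the first term of \eqref{eq:Jhat}. Likewise, the contribution of rule (c) is asymptotically at most the third term. The density of $B_t$ tends to $\phi$ uniformly on $[1,t_1]$, so integrating over each cell gives
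\[
\e_e[h(e');\text{rule (a)}]\le(\kappa+o(1))\sum_l2n_l\,\frac{\sup_{E_l}\phi}{12}\Big(\frac{|E_l|}{2n_l}\Big)^3 .
\]
After division by $\rho$, the right side tends to the second term of \eqref{eq:Jhat}. Hence $\limsup\mathcal E(e)/\rho\le\hat J$.

Combine this with \eqref{eq:crude}. For every $\eps>0$ there are $\eta>0$ and $C$ such that, for small $\delta$,
\begin{align}\label{eq:fine}
\mathcal E(e)\le(\hat J+\eps)\rho+C\rho e^4\qquad(e\in\mathbb R,\ |\vartheta-\theta|\le\eta).
\end{align}
For fixed $\vartheta$, the estimates on $\tau$ also show that $\e_eT\to1+\e(3\vartheta-Z^2)_+=m(\vartheta)$ as $(\delta,e)\to0$.

\emph{Step 4: long-run averages.} The errors $e_n$ form a Markov chain whose transition depends on $e$ only through $B_1\sim\mathcal N(e,1)$. So the transition laws from the points of $[-1,1]$ dominate a common nonzero measure. For small $\delta$, \eqref{eq:crude} shows that the drift of $2e^4$ is bounded on $[-1,1]$ and at most $-1$ outside. These two conditions imply positive Harris recurrence, and hence the strong law for functions integrable under the stationary law, from every initial state \cite[Chs.~11 and~17]{MT}.

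By \eqref{eq:crude}, $\sup_n\e e_n^4\le C\rho^2$, and the stationary law obeys the same bound. The cycle lengths differ from their conditional means by martingale differences of bounded variance. Therefore $S_n/n$ converges a.s.\ to the stationary mean of $\e_eT$. By bounded convergence, $\omega_\delta(\vartheta)=\lim N(H)/H$ exists, and $\omega_\delta(\vartheta)\to1/m(\vartheta)$ as $\delta\to0$.

Sum \eqref{eq:ident} over the cycles with $S_n\le H$, of which there are at most $H+1$. The $h$ terms telescope to a nonnegative quantity. The terms $C\rho e_n^4$ in \eqref{eq:fine} have total mean $O(\rho^3H)$. The last cycle overshoots $H$ by at most the longest cycle length, whose mean is $O(\sqrt H)$ by \eqref{eq:crude}. Hence, uniformly for $|\vartheta-\theta|\le\eta$,
\begin{align}\label{eq:lagr}
\e[\Delta_{mse}]\le1+\vartheta-\big(\lambda(\vartheta)-(\hat J+\eps)\rho\big)\omega_\delta(\vartheta)+O(\rho^3).
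\end{align}

\emph{Step 5: the rate constraint.} If $m>1/f_{max}$, then $\lambda=0$, and the code with $\vartheta=\theta$ is feasible for small $\delta$. By \eqref{eq:lagr}, its MSE is at most $\Delta^*+(\hat J+\eps)\rho/m+o(\rho)$.

If $m=1/f_{max}$, then $\omega_\delta(\theta-\eta)>1/m>\omega_\delta(\theta+\eta)$ for small $\delta$. So there are $\vartheta_1,\vartheta_2\in[\theta-\eta,\theta+\eta]$ with $|\vartheta_1-\vartheta_2|\le\delta$ and $\omega_\delta(\vartheta_1)\ge1/m\ge\omega_\delta(\vartheta_2)$. Use the seed to choose between these two codes so that $\mathrm{SR}=1/m$. By \eqref{eq:lagr}, the MSE is at most
\[
1+\vartheta_1-\frac{\lambda(\vartheta_1)}m+\frac{(\hat J+\eps)\rho}m+O(\delta).
\]
The concave function $1+\vartheta-\lambda(\vartheta)/m$ has its maximum $\Delta^*$ at $\theta$, so we obtain the same bound as before.

Letting $\eps\to0$ and using Step~1 gives $\limsup_{\delta\to0}(\Delta_\chi(\delta)-\Delta^*)/\rho\le\Gamma_\chi/m$. \hfill$\square$

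\section{Proof of Theorem \ref{thm:sched}}\label{app:sched}
We have
\begin{align}\label{eq:wprime}
w'(x)=2x\phi(x)^{2/3}\big(1-\tfrac13(x^2-\theta)\big).
\end{align}
So on $[a,\infty)$, the function $w$ increases up to $x_0=\max(a,\sqrt{\theta+3})$ and decreases afterwards. Its level sets are finite, so $s(\cdot)$ maps $\nu$ to Lebesgue measure on $[0,\bar s]$. Write $w(x)=w^\downarrow(s(x))$, where $w^\downarrow$ is decreasing. Since $c\phi\,dx=w\,d\nu$, we have $M(s)=\int_s^{\bar s}w^\downarrow$.

\emph{The value of $\Gamma_0$.} For a schedule of finite cost, let $q_t(x)=\p(\sigma\le t\mid Z=x)$ and $s_t=\int q_t\,d\nu=\int_0^tr$. By Lemma~\ref{lem:pos}, $s_t\to\bar s$. Among functions $0\le q\le1$ with a given integral $\int q\,d\nu$, the indicator of an upper level set of $w$ maximizes $\int wq\,d\nu$. Hence $G_0(t)\ge M(s_t)$. By the AM--GM inequality,
\begin{align}\label{eq:amgm}
M(s_t)+\frac\kappa{48}r(t)^3\ge\frac34\Big(\frac\kappa3\Big)^{1/3}M(s_t)^{2/3}r(t),
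\end{align}
with equality when $r^3=24M/\kappa$. Integrating in $t$ shows that $J_0(\sigma)$ is at least the right side of \eqref{eq:Gamma0}. For $\sigma=t^*(s(Z))$, both $G_0(t)=M(s_t)$ and $r(t)^3=24M(s_t)/\kappa$ hold. This proves \eqref{eq:Gamma0}.

\emph{The critical rate.} The function $\frac29x^2-1-2x\phi(x)$ is negative on $(0,3/\sqrt2]$, and increases to infinity on $[1,\infty)$. So \eqref{eq:crit} has a unique positive root, and $a_c^2>9/2$. If $\lambda=0$, then $a^2<3/2$. It follows that $a\ge a_c$ if and only if $f_{max}\le f_c$.

\emph{The case $a<a_c$.} As $s\to0$,
\[
w^\downarrow(s)=w(x_0)-\alpha s+o(s),\qquad \alpha=\frac{|w'(x_0)|}{2\phi(x_0)^{1/3}} .
\]
If $a^2\le9/2$, then $\alpha=0$. Otherwise, $x_0=a$ and $\alpha=a(\frac29a^2-1)\phi(a)^{1/3}$. In both cases, $a<a_c$ gives
\begin{align}\label{eq:gain}
\alpha/2<x_0^2\phi(x_0)^{4/3}.
\end{align}

We reorder the start of the optimal schedule so that positive errors come first. Fix a small $\eta>0$. Where $s(x)<2\eta$, put $\tilde s(x)=s(x)/2$ for $x>0$ and $\tilde s(x)=\eta+s(x)/2$ for $x<0$. Elsewhere put $\tilde s=s$. The map $\tilde s$ also sends $\nu$ to Lebesgue measure, so the schedule $\sigma=t^*(\tilde s(Z))$ has the same speed $r$. At times $t^*(s)$ with $s\ge2\eta$, it has $G_1=M(s)$ by symmetry.

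At time $t=t^*(s)$ with $s<2\eta$, the masses swept on the two sides are $s_+=\min(s,\eta)$ and $s_-=(s-\eta)_+$. Let $d=s_+-s_-$. Uniformly in such $s$,
\begin{align*}
G_0(t)-M(s)&=\int_0^sw^\downarrow(y)\,dy-\int_0^{s_+}w^\downarrow(2y)\,dy-\int_0^{s_-}w^\downarrow(2y)\,dy=\frac\alpha2d^2+o(\eta^2),\\
\e[Z;\sigma>t]&=-x_0\phi(x_0)^{2/3}d+O(\eta^2),\qquad \p(\sigma>t)=1-O(\eta).
\end{align*}
Since $\int_0^{2\eta}d^2\,ds=\frac23\eta^3$, we obtain
\[
J_1(\sigma)-\Gamma_0=\frac23\Big(\frac{\kappa}{24M(0)}\Big)^{1/3}\Big(\frac\alpha2-x_0^2\phi(x_0)^{4/3}\Big)\eta^3+o(\eta^3).
\]
By \eqref{eq:gain}, this is negative for small $\eta$. Thus $\Gamma_1<\Gamma_0$.

\emph{The case $a\ge a_c$.} By \eqref{eq:amgm} and Lemma~\ref{lem:pos}, it suffices to prove $G_1(t)\ge M(s_t)$ for every schedule. This is clear if $s_t\in\{0,\bar s\}$. Otherwise, choose $b>a$ so that $q^\circ=\one\{a<|x|\le b\}$ has $\int q^\circ d\nu=s_t$. Now $w$ is decreasing in $|x|$, so
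\begin{align}\label{eq:loss}
G_0(t)-M(s_t)=\int|w-w(b)|\,|q_t-q^\circ|\,d\nu .
\end{align}
By reflection, we may assume that $X:=-\e[Z;\sigma>t]=\int x\phi\,(q_t-q^\circ)\,dx$ is nonnegative. The integrand can be positive only on $(b,\infty)$ and $(-b,-a)$. Hence $X\le X_1+X_2$, where $X_1$ and $X_2$ are the integrals of $|x|\phi\,|q_t-q^\circ|$ over these two intervals.

On each interval, use the variable $z=\phi(x)$. Then $|dz|=|x|\phi\,dx$. Since $x\phi(x)^{2/3}$ decreases on $[a,\infty)$, we have $d\nu\ge|dz|/(a\phi(a)^{2/3})$. By \eqref{eq:wprime} and $a\ge a_c$,
\[
\frac{dw}{dz}=2z^{-1/3}\big(\tfrac13(x^2-\theta)-1\big)\ge2z^{-1/3}\big(\tfrac29a^2-1\big)\ge4a\phi(a)z^{-1/3}.
\]
The derivative decreases in $z$, so $w$ is concave in $z$. Every chord with one end at $\phi(b)$ thus has slope at least that of the chord from $\phi(b)$ to $\phi(a)$. Put $y=1-\phi(b)/\phi(a)$. By Jensen's inequality for $z^{-1/3}$, that slope is at least $4a\phi(a)^{2/3}(1-y/2)^{-1/3}$. Therefore
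\[
|w-w(b)|\,d\nu\ge4(1-y/2)^{-1/3}\,|z-\phi(b)|\,|dz| .
\]
A density bounded by $1$ with mass $X_j$ on one side of $\phi(b)$ has first absolute moment at least $X_j^2/2$ about $\phi(b)$. So \eqref{eq:loss} gives
\begin{align}\label{eq:loss2}
G_0(t)-M(s_t)\ge\frac{2(X_1^2+X_2^2)}{(1-y/2)^{1/3}}\ge\frac{X^2}{(1-y/2)^{1/3}} .
\end{align}
Finally, $\phi^{2/3}$ is decreasing in $|x|$, so
\[
\p(\sigma\le t)=\int\phi^{2/3}q_t\,d\nu\le2\int_a^b\phi\le\frac{2y\phi(a)}a\le\frac y6,
\]
where we used $a>2$ and $\phi(2)<1/6$. Hence $\p(\sigma>t)\ge1-y/6\ge(1-y/2)^{1/3}$. With \eqref{eq:loss2}, this gives
\[
G_1(t)=G_0(t)-\frac{X^2}{\p(\sigma>t)}\ge M(s_t).
\]
Thus $\Gamma_1=\Gamma_0$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{SPU} Y.~Sun, Y.~Polyanskiy, and E.~Uysal. Sampling of the Wiener process for remote estimation over a channel with random delay. \emph{IEEE Trans. Inf. Theory}, 66(2):1118--1135, 2020.
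\bibitem{LCU} S.~Liyanaarachchi, I.~Cosandal, and S.~Ulukus. Source coding for a Wiener process. In \emph{WiOpt}, 2025. arXiv:2504.01929.
\bibitem{GK} N.~Guo and V.~Kostina. Optimal causal rate-constrained sampling of the Wiener process. arXiv:1909.01317.
\bibitem{YCP} S.~Yu, W.~Chen, and H.~V. Poor. TSI-aided real-time monitoring of Brownian motions: A rate-latency-distortion perspective. In \emph{IEEE Globecom}, 2022.
\bibitem{CLU} I.~Cosandal, S.~Liyanaarachchi, and S.~Ulukus. Timely tracking of a Wiener process with single bit quantization. arXiv:2505.01419.
\bibitem{AV} V.~Anantharam and S.~Verd\'u. Bits through queues. \emph{IEEE Trans. Inf. Theory}, 42(1):4--18, 1996.
\bibitem{KTCF} M.~J. Khojasteh, P.~Tallapragada, J.~Cort\'es, and M.~Franceschetti. The value of timing information in event-triggered control. arXiv:1609.09594.
\bibitem{BGMMP} F.~Busacca, L.~Galluccio, J.~S. Mertens, G.~Morabito, and S.~Palazzo. On the exact characterization of energy efficiency in timing-channel communications. arXiv:2612.31700.
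\bibitem{PD} P.~F. Panter and W.~Dite. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. \emph{Proc. IRE}, 39(1):44--48, 1951.
\bibitem{Smith} W.~E. Smith. Various optimizers for single-stage production. \emph{Naval Res. Logist. Quart.}, 3:59--66, 1956.
\bibitem{HMY} B.~Hajek, K.~Mitzel, and S.~Yang. Paging and registration in cellular networks: Jointly optimal policies and an iterative algorithm. \emph{IEEE Trans. Inf. Theory}, 54(2):608--622, 2008.
\bibitem{LM} G.~M. Lipsa and N.~C. Martins. Remote state estimation with communication costs for first-order LTI systems. \emph{IEEE Trans. Autom. Control}, 56(9):2013--2025, 2011.
\bibitem{MH} A.~Molin and S.~Hirche. Event-triggered estimation of linear systems: An iterative algorithm and optimality properties. arXiv:1203.4980.
\bibitem{GAB} X.~Gao, E.~Akyol, and T.~Ba\c{s}ar. On remote estimation with multiple communication channels. arXiv:1510.00059.
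\bibitem{LL} E.~H. Lieb and M.~Loss. \emph{Analysis}, 2nd ed. American Mathematical Society, 2001.
\bibitem{MT} S.~Meyn and R.~L. Tweedie. \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press, 2009.
\end{thebibliography}

\end{document}
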